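\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[top=2.6cm,bottom=2.6cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Oh}{{\mathcal O}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Fast Subtraction-Free Multiplication by the Kernel of\\ Regularized Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the quadratic cost, each step of Sinkhorn's algorithm multiplies a positive vector by a Gaussian kernel matrix. Hierarchical matrices and the fast Fourier transform do this quickly, with errors that are small relative to the largest entries of the kernel. The transport plan, however, may be determined by the smallest entries. We ask whether the kernel can be applied quickly without any cancellation. On regular grids of $n$ points in ${\mathbb R}^d$, and for every regularization parameter, we construct a fixed sequence of $\Oh(n\log^4 n)$ additions and multiplications by nonnegative constants that applies the kernel exactly. In floating-point arithmetic, every entry of the result then has a small relative error. The construction is recursive and rests on the periodicity of a theta function. We complement it with three lower bounds in one dimension. A block low-rank kernel that yields $\varepsilon$-optimal plans needs storage of order $n\min\{n,\varepsilon^{-1/2}\}$. For weak regularization, a subtraction-free linear algorithm needs order $n\log n$ operations on a grid, and order $n^2$ on generic points.
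\end{abstract}

{\bf keywords}
Sinkhorn divergence, hierarchical matrices, fast Gauss transform, subtraction-free algorithms, high relative accuracy

\section{Introduction}
\label{sec:intro}

The quadratic Sinkhorn divergence \cite{Cuturi} of two probability vectors is computed by scaling the rows and columns of the kernel matrix $Q=[\exp(-\lambda\|{\bf x}_i-{\bf y}_j\|_2^2)]$ until it has these vectors as marginals. It approaches the Wasserstein distance as the parameter $\lambda$ grows. Nearly all the work lies in products with $Q$ and $Q^\top$. Since $Q$ does not depend on the marginals, it is natural to prepare a fast representation of it once, and to use it for every iteration and every pair of inputs.

Motamed \cite{Motamed} does this on regular grids. He splits $Q$ into one-dimensional Kronecker factors, as in \cite{Solomon}, and replaces each factor by a hierarchical matrix. A product then costs $\Oh(n\log^2 n)$, and the error of the factors is bounded in Frobenius norm uniformly in $\lambda$. But the entries of the scaling vectors can differ by factors exponential in $\lambda$, so a small error in norm need not give a small error in the plan. The fast Gauss transform \cite{GS} also controls absolute errors. The fast Fourier transform (FFT) applies $Q$ exactly \cite{Bluestein}, but it produces small numbers by cancelling large ones, and its instability within Sinkhorn's algorithm is reported in \cite{Auricchio}. This leads to the following question.
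\begin{quote}
{\it Does $Q$ have a fixed representation of near-linear size, uniformly in $\lambda$, that preserves all of its entries and involves no cancellation?}
\end{quote}

For the cost $\|{\bf x}-{\bf y}\|_1$ the answer is yes, because the one-dimensional kernels obey first-order recurrences \cite{Liao}. For the quadratic cost, the available methods give up at least one of the requirements. Nystr\"om approximations \cite{ABRW} and positive features \cite{SC} need ranks that grow with $\lambda$. Bidiagonal factorizations of totally positive matrices \cite{Koev} are free of cancellation, but have $n^2$ parameters. Truncated kernels \cite{Schmitzer,Ye} depend on the current scaling vectors. The Newton polygon methods for polynomial arithmetic \cite{vdH,IM} reach high relative accuracy in near-linear time, but they too are approximations adapted to each input vector. To our knowledge, the best subtraction-free bound valid for all $\lambda$ has remained the $\Oh(n^{1+1/d})$ obtained from dense Kronecker factors \cite{Solomon}, which is quadratic for $d=1$.

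In this paper we show that block low-rank matrices cannot provide such a representation, and that one exists nevertheless. For every $\lambda$, the matrix $Q$ can be applied \emph{exactly} by $\Oh(n\log^4 n)$ additions and multiplications by nonnegative constants (Theorem \ref{thm:main}). The starting point is the formula that writes a Gaussian as an integral of products of Gaussians, which also underlies \cite{SC}. We discretize this integral on a lattice far too coarse for the sum to be accurate. The ratio of the sum to the integral is periodic, so it depends only on the low-order digits of the row and column indices, and it can be divided out by products with small positive matrices. These are again almost Gaussian, up to scaling, and the process can be repeated.

Several ingredients have precedents. The splitting of indices into digits is that of Cooley and Tukey \cite{CT}. Letting the low digits interact with the high ones in two separate passes was suggested by the constructions for parametric shortest paths in \cite{Carstensen,MS}. Very small signed remainders are absorbed by a device of Hrube\v{s} \cite{Hrubes}.

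Section \ref{sec:H} fixes notation and proves the lower bound for block low-rank kernels. Section \ref{sec:ALG} contains the construction and its analysis. Section \ref{sec:lower} shows that its size is optimal up to a factor $\log^3 n$ and that it cannot be extended to arbitrary points. Section \ref{sec:CON} lists open problems, and two auxiliary lemmas are proved in the appendix.

\section{Sinkhorn's algorithm with a compressed kernel}
\label{sec:H}

\subsection{The kernel matrices}

Let ${\bf f}$ and ${\bf g}$ be probability vectors on points ${\bf x}_1,\dots,{\bf x}_n$ and ${\bf y}_1,\dots,{\bf y}_n$ of ${\mathbb R}^d$. We write $U({\bf f},{\bf g})$ for the set of nonnegative matrices with row sums ${\bf f}$ and column sums ${\bf g}$. With $C_{ij}=\|{\bf x}_i-{\bf y}_j\|_2^2$, the squared Wasserstein distance $W_2^2({\bf f},{\bf g})$ is the minimum of $\langle P,C\rangle$ over $P\in U({\bf f},{\bf g})$. Following \cite{Motamed}, for $\lambda>0$ we set
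$$
Q=[\exp(-\lambda C_{ij})],\qquad \hat Q=[C_{ij}\exp(-\lambda C_{ij})].
$$
Sinkhorn's algorithm starts from a positive vector ${\bf v}$ and repeats the entrywise divisions
\begin{equation}\label{sinkhorn}
{\bf u}\leftarrow{\bf f}\oslash(Q{\bf v}),\qquad
{\bf v}\leftarrow{\bf g}\oslash(Q^\top{\bf u}).
\end{equation}
The matrices $\diag({\bf u})\,Q\,\diag({\bf v})$ converge to the regularized plan $P_\lambda\in U({\bf f},{\bf g})$, and ${\bf u}^\top\hat Q{\bf v}$ converges to the squared Sinkhorn divergence $S_{2,\lambda}^2=\langle P_\lambda,C\rangle$.

A small entrywise \emph{relative} change in $Q$ causes a comparably small change in $P_\lambda$, whatever the value of $\lambda$ \cite[Proposition 3.12]{EN}. Absolute changes behave differently. Take $\lambda=50$, and let ${\bf f}$ be uniform on $\{0,1/4\}$ and ${\bf g}$ uniform on $\{3/4,1\}$. The four relevant entries of $Q$ are below $4\cdot10^{-6}$. Hence a perturbation of Frobenius norm $10^{-5}$ can turn the scaled matrix into any coupling of ${\bf f}$ and ${\bf g}$ with four positive entries.

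\subsection{A lower bound for block low-rank kernels}

We next show that no choice of blocks or of low-rank factors removes this difficulty. We do not require the compressed matrix to be close to $Q$, only that it produce good plans.

\begin{definition}
A real $n\times n$ matrix $A$ is an ``$\varepsilon$-accurate kernel'' if, for all probability vectors ${\bf f},{\bf g}$, there are real vectors ${\bf u},{\bf v}$ such that $P=\diag({\bf u})\,A\,\diag({\bf v})$ belongs to $U({\bf f},{\bf g})$ and satisfies $\langle P,C\rangle\le W_2^2({\bf f},{\bf g})+\varepsilon$.
\end{definition}

The entropies of two plans differ by at most $2\log n$, so $Q$ itself is $\varepsilon$-accurate when $\lambda\ge2\varepsilon^{-1}\log n$.

\begin{proposition}\label{prop:H}
Let $d=1$, $n\ge2$ and $x_i=y_i=(i-1)/(n-1)$. If $A$ is an $\varepsilon$-accurate kernel, then every partition of $A$ into blocks $I\times J$ of consecutive indices satisfies
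\begin{equation}\label{Hbound}
\sum_{I\times J}(\#I+\#J)\,\operatorname{rank}(A|_{I\times J})\ \ge\ n\,\min\{n,(5\varepsilon)^{-1/2}\}.
\end{equation}
\end{proposition}

\begin{proof}
Taking point masses for ${\bf f}$ and ${\bf g}$ shows that $A$ has no zero entry. Now let ${\bf f}$ be uniform on $x_i<x_{i'}$ and ${\bf g}$ uniform on $y_j<y_{j'}$. On these supports the plan $P$ equals $\frac12\left(\begin{smallmatrix}1-t&t\\ t&1-t\end{smallmatrix}\right)$ with $0<t<1$, and
\begin{equation}\label{cross}
\frac{A_{ij}A_{i'j'}}{A_{ij'}A_{i'j}}=\Bigl(\frac{1-t}{t}\Bigr)^2,\qquad
\langle P,C\rangle-W_2^2=t\,(x_{i'}-x_i)(y_{j'}-y_j)\le\varepsilon .
\end{equation}
All these cross ratios are positive. After changing the signs of some rows and columns, we may therefore assume that $A$ is positive. Set $\kappa=5\varepsilon n^2$. If $(i'-i)(j'-j)\ge\kappa$, then \eqref{cross} gives $t\le1/5$, and the cross ratio is at least $16$.

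Consider an $a\times b$ block of rank $\rho\ge1$. If $\rho=\min\{a,b\}$, then $(a+b)\rho\ge ab$. Otherwise $k=\lfloor(a-1)/\rho\rfloor$ and $l=\lfloor(b-1)/\rho\rfloor$ are positive, and the block contains $\rho+1$ rows with spacing $k$ and $\rho+1$ columns with spacing $l$. They form a singular matrix, so $kl<\kappa$ by Lemma \ref{lem:rank} in the appendix. Since $a\le\rho(k+1)\le2\rho k$, and likewise $b\le2\rho l$, we get $ab\le4\rho^2\kappa$. Thus $(a+b)\rho\ge2\rho\sqrt{ab}\ge ab/\sqrt\kappa$.

In both cases the block contributes at least $ab\min\{1,\kappa^{-1/2}\}$. The areas $ab$ add up to $n^2$, which gives \eqref{Hbound}.
\end{proof}

If each block is stored separately, either densely or as a product of two thin matrices, the storage is at least half the left-hand side of \eqref{Hbound}. Storage $\Oh(n\log^2 n)$, as in \cite{Motamed}, therefore limits the worst-case accuracy of the plan to $\varepsilon=\Omega(\log^{-4}n)$, however $\lambda$ is chosen. For $\varepsilon=n^{-2}$ such a format saves at most a constant factor. This does not contradict the Frobenius norm estimate of \cite{Motamed}; it shows that this norm does not control the plan.

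\section{A fast subtraction-free algorithm}
\label{sec:ALG}

\subsection{Assumptions and main result}

Throughout this section, each of the two point sets is a Cartesian product of $d$ increasing arithmetic progressions of lengths $n_1,\dots,n_d\ge2$, with $n=n_1\cdots n_d$. The origins and spacings are arbitrary and may differ between the two grids.

\begin{definition}
A ``positive program'' starts from input values $w_1,\dots,w_b$ and performs a fixed sequence of steps. Each step creates a value $c\,v+c'v'$ from two earlier values $v,v'$ and two constants $c,c'\ge0$. The program ``applies'' a matrix $A$ if designated values equal the entries of $A{\bf w}$ for every input ${\bf w}$. Its ``length'' is the number of steps. Its ``depth'' is the largest number of steps in a chain in which each step uses the preceding one.
\end{definition}

Thus a short positive program is a sparse nonnegative factorization of $A$. We call $N=a+b$ the \emph{size} of an $a\times b$ matrix. Programs can be composed, and a program for a matrix gives one for each submatrix. Adding two matrices of size $N$, or rescaling the rows and columns of one by positive numbers, takes $\Oh(N)$ additional steps and $\Oh(1)$ additional depth. A positive matrix of rank one has a program of length $\Oh(N)$ and depth $\Oh(\log N)$.

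\begin{theorem}\label{thm:main}
For every $\lambda>0$, the matrices $Q$ and $Q^\top$ are applied exactly by positive programs of length $\Oh(n\log^4 n)$, and $\hat Q$ by one of length $\Oh(n\log^5 n)$. All three have depth $\Oh(\log^2 n)$. The implied constants do not depend on $\lambda$, on $d$, or on the grids.
\end{theorem}

\subsection{Construction of the programs}

The proof has three steps. We first pass to a class of Hankel matrices. We then treat directly the members of this class whose entries vary moderately. Finally, we split each remaining member into smaller members of the same class.

\subsubsection{Step 1: reduction to Hankel matrices}

Index the rows and columns of an $a\times b$ matrix of size $N$ by $0\le i<a$ and $0\le j<b$, and put
$$
s=i+j-\sigma,\qquad \sigma=N/2-1,\qquad\text{so that}\quad |s|<N/2 .
$$

\begin{definition}
A matrix $H$ of size $N$ is ``nearly Gaussian'' with parameter $\mu>0$ if, for some function $E$ of $s$ alone,
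\begin{equation}\label{NG}
H_{ij}=e^{\mu s^2}+E(s),\qquad |E(s)|\le N^{-6}e^{-\mu N^2/4}.
\end{equation}
\end{definition}

Such a matrix is positive. The perturbation $E$ is allowed in order to make the class closed under the recursion. Expanding the square shows that
\begin{equation}\label{scaling}
[e^{\mu s^2}]\quad\text{and}\quad[e^{2\mu ij}]\quad\text{differ by positive row and column scalings.}
\end{equation}

\begin{proposition}\label{prop:NG}
Every nearly Gaussian matrix of size $N$ has a positive program of length $\Oh(N\log^4N)$ and depth $\Oh(\log^2N)$, uniformly in $\mu$ and $E$.
\end{proposition}

We prove this in Section \ref{sec:cost}, and first deduce the theorem from it.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $d=1$, with grid spacings $h$ and $h'$. Then $Q$, and every block of consecutive rows and columns of $Q$, is a rescaling of $[e^{2\mu ij}]$ with $\mu=\lambda hh'$. By \eqref{scaling}, Proposition \ref{prop:NG} applies to it.

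For $\hat Q$, sort the $2n$ points of the two grids together, and divide them into a lower and an upper half at a point $t$. If $x$ and $y$ lie in different halves, then
$$
(x-y)^2=|x-t|^2+2\,|x-t|\,|y-t|+|y-t|^2 .
$$
Each of the two corresponding blocks of $\hat Q$ is therefore a sum of three nonnegative rescalings of a block of $Q$. Repeat this within each half. There are $\Oh(\log n)$ levels, and the sizes of the blocks at one level add up to at most $2n$. This gives length $\Oh(n\log^5n)$ and depth $\Oh(\log^2n)$.

For general $d$ we use the Kronecker structure as in \cite{Solomon,Motamed}. We have $Q=Q^{(d)}\otimes\dots\otimes Q^{(1)}$, where $Q^{(k)}$ is the kernel in direction $k$. Applying $Q^{(k)}$ to each of the $n/n_k$ lines in direction $k$, for $k=1,\dots,d$ in turn, takes length $\Oh(n\sum_k\log^4n_k)=\Oh(n\log^4n)$ and depth $\Oh(\sum_k\log^2n_k)=\Oh(\log^2n)$. Exchanging the grids gives $Q^\top$. Finally, $\hat Q$ is the sum of the $d$ Kronecker products in which one factor $Q^{(k)}$ is replaced by $\hat Q^{(k)}$. Since $d\le\log_2n$, the total length is $\Oh(dn\log^4n+n\sum_k\log^5n_k)=\Oh(n\log^5n)$, and the depth is again $\Oh(\log^2 n)$.
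\end{proof}

\subsubsection{Step 2: matrices whose entries vary moderately}

For $z\in{\mathbb R}$ let
$$
R_z(s)=e^{\mu(2zs-z^2)}=e^{2\mu zi}\cdot e^{-\mu(z^2+2z\sigma)}\cdot e^{2\mu zj}.
$$
As a function of $(i,j)$, this is a positive matrix of rank one. Both remaining steps use the identity
\begin{equation}\label{theta}
\sum_{z\in{\mathcal Z}}R_z(s)=e^{\mu s^2}\sum_{z\in{\mathcal Z}}e^{-\mu(s-z)^2},
\end{equation}
where ${\mathcal Z}$ is a two-sided arithmetic progression. In this step we take ${\mathcal Z}$ so fine that the last sum is almost constant.

\begin{proposition}\label{prop:smooth}
Let $H$ be nearly Gaussian of size $N$ with parameter $\mu$, and let $L=\mu N^2+6\log N$. Then $H$ has a positive program of length $\Oh(NL)$ and depth $\Oh(\log(NL))$.
\end{proposition}

\begin{proof}
For $N<12$ we use the dense product. Otherwise take ${\mathcal Z}=h{\mathbb Z}$ with $h=(\mu L)^{-1/2}$. By Poisson summation,
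$$
\sum_{z\in h{\mathbb Z}}e^{-\mu(s-z)^2}=\sqrt{\pi L}\,\Bigl(1+2\sum_{k\ge1}e^{-\pi^2k^2L}\cos\frac{2\pi ks}{h}\Bigr).
$$
Since $\mu s^2\le L/4$, the left-hand side of \eqref{theta} differs from $\sqrt{\pi L}\,e^{\mu s^2}$ by at most $3\sqrt{\pi L}\,e^{L/4-\pi^2L}\le e^{-L}$.

For $z=lh$ we have $\mu z^2=l^2/L$ and $2\mu|zs|\le|l|$. Hence $R_{lh}(s)\le e^{-|l|}$ when $|l|\ge2L$, and these terms add up to at most $e^{-L}$. As $R_0=1$, we obtain
\begin{equation}\label{smooth}
\sqrt{\pi L}\;H_{ij}=\sum_{0<|l|<2L}R_{lh}(s)+\bigl(1+F(s)\bigr),
\end{equation}
where, by \eqref{NG} and the inequality $\sqrt x\,e^{-x/4}\le1$,
$$
|F(s)|\le2e^{-L}+\sqrt{\pi L}\,N^{-6}e^{-\mu N^2/4}
\le N^{-6}\Bigl(2+\sqrt\pi\,\bigl(1+\sqrt{6\log N}\bigr)\Bigr)\le N^{-4}.
$$
The sum in \eqref{smooth} consists of $\Oh(L)$ positive matrices of rank one. By Lemma \ref{lem:flat} in the appendix, the Hankel matrix $[1+F(s)]$ has a positive program of length $\Oh(N\log N)$ and depth $\Oh(\log N)$.
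\end{proof}

\subsubsection{Step 3: splitting by a theta function}

We now take ${\mathcal Z}$ coarse, with an integer spacing. The last sum in \eqref{theta} is then far from constant, but it depends only on the residues of $i$ and $j$ modulo the spacing.

\begin{proposition}\label{prop:split}
Let $H$ be nearly Gaussian of size $N$ with parameter $\mu$, and let $m$ be an integer with
\begin{equation}\label{mcond}
\sqrt N\le m\le N/108,\qquad \mu m^2\ge7\log N .
\end{equation}
Then $H$ can be applied by three successive rounds of independent products with nearly Gaussian matrices, together with positive steps of total length $\Oh(N\log N)$ and depth $\Oh(\log N)$. The matrices in the first and third rounds have size at most $\sqrt N$. Those in the second round have size $2m$ and parameter $\mu$. The sizes of all these matrices add up to at most $16N$.
\end{proposition}

\begin{proof}
Write the indices uniquely as
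$$
i=3m\,i_2+\alpha m+i_1,\qquad j=3m\,j_2+\beta m+j_1,\qquad
\alpha,\beta\in\{0,1,2\},\quad 0\le i_1,j_1<m .
$$
The pairs $(\alpha,\beta)$ divide $H$ into nine submatrices, which we apply separately. Fix one of them. On it we have
$$
s=\zeta+3m(i_2+j_2)+r,\qquad r=i_1+j_1-(m-1),\qquad |r|<m,
$$
where $\zeta=(\alpha+\beta+1)m-1-\sigma$ is a constant. Let
$$
{\mathcal Z}=\zeta+3m{\mathbb Z},\qquad
\vartheta(t)=\sum_{l\in{\mathbb Z}}e^{-\mu(t-3ml)^2}.
$$
The last sum in \eqref{theta} is $\vartheta(s-\zeta)$, which equals $\vartheta(r)$ by periodicity. Thus
\begin{equation}\label{key}
e^{\mu s^2}=\sum_{z\in{\mathcal Z}}\frac{R_z(s)}{\vartheta(r)} .
\end{equation}

\medskip\noindent
{\bf I. A finite decomposition.}
Let $z_+$ be the least point of ${\mathcal Z}$ in $[N/2,\infty)$, let $z_-$ be the greatest in $(-\infty,-N/2]$, and choose $z_0\in{\mathcal Z}$ with $|z_0|\le3m/2$. These three points are distinct. We set aside a small part of each of the three corresponding terms in \eqref{key}, in order to absorb the two tails of the series and the perturbation $E$. Put $\eta=e^{-2\mu m^2}$ and
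$$
M_z(i_1,j_1)=\begin{cases}1/\vartheta(r)-\eta,& z\in\{z_-,z_0,z_+\},\\ 1/\vartheta(r),&\text{otherwise.}\end{cases}
$$
By \eqref{NG} and \eqref{key}, the submatrix is given exactly by
\begin{equation}\label{split}
H_{ij}=\sum_{z_-\le z\le z_+}R_z(s)\,M_z(i_1,j_1)
+\sum_{*\in\{-,0,+\}}\eta\,R_{z_*}(s)\bigl(1+F_*(s)\bigr),
\end{equation}
where $z$ always runs over ${\mathcal Z}$ and
$$
F_0(s)=\frac{E(s)}{\eta R_{z_0}(s)},\qquad
F_+(s)=\frac{\sum_{z>z_+}R_z(s)}{\eta R_{z_+}(s)\,\vartheta(s-\zeta)},\qquad
F_-(s)=\frac{\sum_{z<z_-}R_z(s)}{\eta R_{z_-}(s)\,\vartheta(s-\zeta)} .
$$

\medskip\noindent
{\bf II. The three remainders.}
We bound $F_*$ for all values of $s$ that occur in $H$, not only those in the submatrix. From $|z_0|\le3m/2$, $|s|<N/2$ and $m\le N/108$ we get
$$
|F_0(s)|\le N^{-6}\exp\Bigl(\mu\bigl(-\tfrac14N^2+2m^2+\tfrac32mN+\tfrac94m^2\bigr)\Bigr)\le N^{-6}.
$$
For $z=z_++3ml$ with $l\ge1$, the inequality $z_+\ge s$ gives
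$$
R_z(s)/R_{z_+}(s)=e^{-\mu((z-s)^2-(z_+-s)^2)}\le e^{-9\mu m^2l^2}.
$$
Moreover, $\vartheta\ge e^{-9\mu m^2/4}$ everywhere. Hence, by \eqref{mcond},
$$
0\le F_+(s)\le e^{17\mu m^2/4}\sum_{l\ge1}e^{-9\mu m^2l^2}\le2e^{-4\mu m^2}\le N^{-4},
$$
and the same bound holds for $F_-$. Each remainder in \eqref{split} is therefore a rescaled submatrix of a matrix covered by Lemma \ref{lem:flat}. It has a positive program of length $\Oh(N\log N)$ and depth $\Oh(\log N)$.

\medskip\noindent
{\bf III. The matrices $M_z$.}
Write $\vartheta(r)=e^{-\mu r^2}+\vartheta_1(r)$. For $|r|<m$ we have
$$
0<\vartheta_1(r)\le2\sum_{l\ge1}e^{-\mu m^2(3l-1)^2}\le3e^{-4\mu m^2},
$$
and consequently
$$
0\le e^{\mu r^2}-\frac1{\vartheta(r)}=\frac{e^{\mu r^2}\vartheta_1(r)}{\vartheta(r)}
\le e^{2\mu r^2}\vartheta_1(r)\le3e^{-2\mu m^2}.
$$
Thus $M_z$ is a function of $r$ alone, and by \eqref{mcond},
$$
|M_z(i_1,j_1)-e^{\mu r^2}|\le4e^{-2\mu m^2}\le4N^{-7}e^{-\mu m^2}\le(2m)^{-6}e^{-\mu(2m)^2/4}.
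$$
For an $m\times m$ matrix, $r$ is exactly the variable called $s$ in \eqref{NG}. So $M_z$ is nearly Gaussian of size $2m$ with parameter $\mu$.

\medskip\noindent
{\bf IV. The three rounds.}
By the product form of $R_z$, the first sum in \eqref{split} maps a vector ${\bf w}$ to the vector ${\bf w}'$ computed as follows:
\begin{align}
X(z,j_1)&=\sum_{j_2}e^{2\mu zj}\,w_j &&\text{(one product for each $j_1$)},\label{round1}\\
Y(z,i_1)&=e^{-\mu(z^2+2z\sigma)}\sum_{j_1}M_z(i_1,j_1)\,X(z,j_1)&&\text{(one product for each $z$)},\label{round2}\\
w'_i&=\sum_{z_-\le z\le z_+}e^{2\mu zi}\,Y(z,i_1)&&\text{(one product for each $i_1$)}.\label{round3}
\end{align}
Products with an empty index set are omitted. For fixed $j_1$, both $z$ and $j$ run through arithmetic progressions of spacing $3m$. By \eqref{scaling}, the matrix in \eqref{round1} is therefore a rescaled nearly Gaussian matrix, with parameter $9m^2\mu$ and $E=0$. The same holds in \eqref{round3}.

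The number of points of ${\mathcal Z}$ in $[z_-,z_+]$ is $Z\le N/(3m)+3$. Each matrix in \eqref{round1} and \eqref{round3} thus has size at most $2N/(3m)+4\le\sqrt N$; here we use that \eqref{mcond} forces $N\ge108^2$.

Finally, each row and each column of the $a\times b$ matrix $H$ belongs to three of the nine submatrices. Summed over all nine, the sizes in the three rounds are at most $9mZ+3b$, $18mZ$ and $9mZ+3a$. The total is at most
$$
36mZ+3N\le15N+108m\le16N .
$$
The rescalings and the final additions take $\Oh(N)$ steps and bounded depth.
\end{proof}

\subsubsection{Computational cost}
\label{sec:cost}

\begin{proof}[Proof of Proposition \ref{prop:NG}]
For $N\le10^5$ we use the dense product. For larger $N$ we have $\lceil\sqrt N\rceil\le N/108$, and we choose
\begin{equation}\label{m}
m=\max\Bigl\{\lceil\sqrt N\rceil,\ \bigl\lceil\sqrt{7\mu^{-1}\log N}\,\bigr\rceil\Bigr\}.
\end{equation}
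If $m>\lceil\sqrt N\rceil$, then $\mu(m-1)^2<7\log N$, and so $\mu m^2\le28\log N$. There are three cases.
\begin{itemize}
\item If $m>N/108$, then $\mu N^2=\Oh(\log N)$. Proposition \ref{prop:smooth} gives length $\Oh(N\log N)$ and depth $\Oh(\log N)$.
\item If $\lceil\sqrt N\rceil<m\le N/108$, we use Proposition \ref{prop:split} and treat the first and third rounds recursively. By Proposition \ref{prop:smooth}, each matrix of the second round has a program of length $\Oh(m\log N)$ and depth $\Oh(\log N)$. This round therefore has total length $\Oh(N\log N)$.
\item If $m=\lceil\sqrt N\rceil$, we use Proposition \ref{prop:split} and treat all three rounds recursively. Here $2m\le3\sqrt N$.
\end{itemize}
Let $T(N)$ be the largest ratio of length to size, and $D(N)$ the largest depth, among the programs built in this way for matrices of size at most $N$. For an absolute constant $c$ and all real $N>10^5$, we have shown that
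$$
T(N)\le16\,T(3\sqrt N)+c\log N,\qquad D(N)\le3\,D(3\sqrt N)+c\log N .
$$
The map $N\mapsto3\sqrt N$ halves $\log(N/9)$. Hence $T(N)=\Oh(\log^4N)$ and $D(N)=\Oh((\log N)^{\log_23})=\Oh(\log^2N)$.
\end{proof}

\begin{remark}
By \eqref{scaling}, Proposition \ref{prop:NG} covers the Vandermonde matrix $[q^{ij}]$ for every $q>1$, and after reversing the columns also for $0<q<1$. Thus a polynomial of degree less than $n$ can be evaluated at $n$ fixed positive points in geometric progression by $\Oh(n\log^4n)$ operations without a subtraction.
\end{remark}

\subsubsection{Accuracy}

We use the standard model of floating-point arithmetic, with unit roundoff $\varepsilon_{\rm M}\le1/2$ and without overflow or underflow. For large $\lambda$ this presupposes an extended exponent range, as does storing $Q$ itself. The constants of the programs are assumed to be stored with relative error at most $\varepsilon_{\rm M}$.

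\begin{corollary}
Let ${\bf f}$ and ${\bf g}$ be positive. With the programs of Theorem \ref{thm:main}, $K\ge1$ iterations of \eqref{sinkhorn} and the evaluation of ${\bf u}^\top\hat Q{\bf v}$ take $\Oh(Kn\log^4n+n\log^5n)$ operations. This number, and every entry of ${\bf u}$ and ${\bf v}$, is obtained within a factor $\exp(\Oh(K\varepsilon_{\rm M}\log^2n))$ of the value given by the same iterations in exact arithmetic. Both bounds are uniform in $\lambda$, ${\bf f}$ and ${\bf g}$.
\end{corollary}

\begin{proof}
Suppose that $v,v'\ge0$ are known within a factor $e^{\delta}$. Then the computed value of $cv+c'v'$ is correct within a factor $e^{\delta+\Oh(\varepsilon_{\rm M})}$. By the depth bound, a product with $Q$, $Q^\top$ or $\hat Q$ increases $\delta$ by $\Oh(\varepsilon_{\rm M}\log^2n)$. Each division in \eqref{sinkhorn} increases it by $\Oh(\varepsilon_{\rm M})$. The final inner product has nonnegative terms, which we add along a balanced binary tree.
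\end{proof}

Since the kernel is applied exactly, bounds on the number of Sinkhorn iterations, such as those in \cite{DGK}, hold without change.

\subsection{Algorithm}

Algorithm \ref{ALG} collects the recursion. Every decision in it depends on the matrix alone, so the same program serves for all iterations and all marginals. Its constants are given explicitly by exponentials, theta series, and Fourier coefficients of the remainders. They are computed once, and subtractions are allowed in that computation. We do not analyze its bit complexity.

\begin{algorithm}[!ht]
\caption{Subtraction-free product with a nearly Gaussian matrix}
\label{ALG}
{\bf Input:} a nearly Gaussian matrix $H$ of size $N$ with parameter $\mu$, and a vector ${\bf w}$.

{\bf Output:} $H{\bf w}$.
\begin{enumerate}
\item If $N\le10^5$, return the dense product. Otherwise choose $m$ by \eqref{m}.
\item If $m>N/108$, return the product given by \eqref{smooth} and Lemma \ref{lem:flat}.
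\item For each of the nine pairs $(\alpha,\beta)$:
\begin{enumerate}
\item compute \eqref{round1} recursively;
\item compute \eqref{round2} recursively if $m=\lceil\sqrt N\rceil$, and by Proposition \ref{prop:smooth} otherwise;
\item compute \eqref{round3} recursively;
\item apply the three remainders in \eqref{split} by Lemma \ref{lem:flat}.
\end{enumerate}
\item Return the sum of the results of (c) and (d) over the nine pairs.
\end{enumerate}
\end{algorithm}

\section{Lower bounds for positive programs}
\label{sec:lower}

The next result shows that the length in Theorem \ref{thm:main} cannot be reduced to $\Oh(n)$, and that some arithmetic structure of the points is necessary. Both statements hold even for crude approximations. The counting in part (a) is the argument of Pippenger and Valiant for shifting graphs \cite{PV}.

\begin{proposition}
Let $d=1$ and fix the points $x_i,y_j$. For all sufficiently large $\lambda$, every positive program that applies a matrix $A$ with $\frac12Q_{ij}\le A_{ij}\le2Q_{ij}$ for all $i,j$ has length at least
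\begin{itemize}
\item[(a)] $\frac12\,n\log_2n$, if $x_1<\dots<x_n$ and $y_1<\dots<y_n$;
\item[(b)] $\frac12\,n^2$, if the $n^2$ numbers $(x_i-y_j)^2$ are linearly independent over ${\mathbb Q}$.
\end{itemize}
The hypothesis of (b) holds for almost every choice of the points.
\end{proposition}

\begin{proof}
A program of length $\ell$ defines a directed acyclic graph with marked inputs and outputs. It has at most $2\ell$ edges, one for each nonzero constant. The entry $A_{ij}$ is the sum, over all paths from input $j$ to output $i$, of the products of the constants along the path.

Suppose that the claimed bound fails along a sequence $\lambda\to\infty$. Only finitely many graphs can occur, so we may assume that the graph is fixed. Write the constant on edge $e$ as $\exp(-\lambda t_e)$, with $t_e\in{\mathbb R}$. Let $\Delta_{ij}(t)$ be the least total weight $\sum t_e$ of a path from input $j$ to output $i$. If the graph has $\Pi$ paths, then
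$$
|\Delta_{ij}(t)-C_{ij}|\le\lambda^{-1}\log(2\Pi).
$$
Thus $C$ lies in the closure of the range of $\Delta$. The domain of $\Delta$ is a finite union of polyhedral cones, one for each choice of minimizing paths, and $\Delta$ is linear on each. Its range is therefore a finite union of polyhedral cones, and is closed. So $C=\Delta(t)$ for some $t$.

In particular, all the $C_{ij}$ lie in the rational span of at most $2\ell$ numbers. In case (b) this forces $2\ell\ge n^2$, a contradiction. The polynomials $(x_i-y_j)^2$ are linearly independent, so each of the countably many nontrivial rational relations among them holds only on a null set. This proves the last assertion.

In case (a), choose a minimizing path for each pair $(i,j)$. If the paths for $(i,j)$ and $(i+k,j+k)$ had a common vertex, with $k>0$, then exchanging their ends would give
$$
C_{i,j+k}+C_{i+k,j}\le C_{ij}+C_{i+k,j+k}.
$$
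This is impossible, since the left side exceeds the right by $2(x_{i+k}-x_i)(y_{j+k}-y_j)$. Hence each step of the program lies on at most one chosen path for each of the $2n-1$ values of $i-j$.

Now follow the $n$ chosen paths backwards from one output. Each step offers at most two choices, and each path stops at an input, so the paths form a binary prefix code. By Kraft's inequality they contain at least $n\log_2n$ steps in total. Summing over the outputs gives $(2n-1)\ell\ge n^2\log_2n$, again a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:CON}

On regular grids, the kernel of the quadratic Sinkhorn divergence has an exact nonnegative factorization of size $\Oh(n\log^4n)$ for every regularization parameter. Sinkhorn's iteration can therefore be carried out by a fixed algorithm of near-linear cost per step, with high relative accuracy in every entry. Block low-rank formats cannot achieve this, and on generic points no positive program can.

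The result is asymptotic. The constants in our recursion are large, and we have made no numerical experiments. Three problems remain open: to close the gap between $n\log n$ and $n\log^4n$; to treat the costs $\|{\bf x}-{\bf y}\|_p^p$ for $p\notin\{1,2\}$; and to decide whether scattered points admit approximate positive programs of near-linear length when powers of $\log\lambda$ are allowed.

\section*{Appendix}

The first lemma is a weak form of a known criterion for total positivity \cite{KV}. The second applies the device of Hrube\v{s} \cite{Hrubes} to the FFT, with an explicit threshold.

\begin{lemma}\label{lem:rank}
A positive square matrix $A$ with $A_{ij}A_{i+1,j+1}\ge16\,A_{i,j+1}A_{i+1,j}$ for all $i,j$ is nonsingular.
\end{lemma}

\begin{proof}
The hypothesis and the conclusion are invariant under positive scalings. Scale the rows so that $A_{ii}=1$, and then apply a diagonal similarity so that $A_{i,i+1}=A_{i+1,i}$. These entries are now at most $1/4$. The ratio $A_{i,j+1}/A_{ij}$ increases with $i$, so for $i\le j$ it is at most $A_{j,j+1}\le1/4$. Together with the same argument for $A^\top$, this gives $A_{ij}\le4^{-|i-j|}$. The off-diagonal entries of each row add up to less than $2/3$, so $A$ is strictly diagonally dominant.
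\end{proof}

\begin{lemma}\label{lem:flat}
A Hankel matrix of size $N\ge12$ whose entries lie in $[1-N^{-4},1+N^{-4}]$ has a positive program of length $\Oh(N\log N)$ and depth $\Oh(\log N)$.
\end{lemma}

\begin{proof}
Write the entries as $1+F_{i+j}$. Let $M$ be the power of two with $N\le M<2N$, and let $\omega$ be a primitive $M$-th root of unity. Extend $F$ by zeros to length $M$, and put $\hat F_k=M^{-1}\sum_tF_t\,\omega^{-tk}$. Then $|\hat F_k|\le N^{-4}$ and
\begin{equation}\label{fft}
\sum_jF_{i+j}\,w_j=\sum_{k=0}^{M-1}\omega^{ik}\,\hat F_k\sum_j\omega^{jk}w_j .
\end{equation}
Evaluate \eqref{fft} by two radix-two FFTs and one diagonal multiplication, keeping real and imaginary parts separately. This uses $\Oh(N\log N)$ real values, arranged in $2\log_2M+1$ layers. Each value is a real combination $v=\sum_kc_kv_k$ of at most three values of the previous layer. The sum $\sum_k|c_k|$ is at most $1+\sqrt2\le2^{3/2}$ in an FFT layer, and at most $\sqrt2\,N^{-4}$ in the diagonal layer.

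Assign to each value a constant $B(v)$, with $B=1$ on the inputs, $B=0$ on the values that are initially zero, and $B(v)=\sum_k|c_k|\,B(v_k)$ elsewhere. At every output,
$$
B(v)\le\sqrt2\,N^{-4}M^3\le12/N\le1 .
$$
Let $\Sigma=\sum_jw_j$. In place of each value $v$, the positive program computes the two values $B(v)\Sigma\pm v$. They satisfy
$$
B(v)\Sigma\pm v=\sum_k|c_k|\,\bigl(B(v_k)\Sigma\pm\operatorname{sign}(c_k)\,v_k\bigr),
$$
so each is obtained from the previous layer in at most two positive steps.

At the inputs we need $\Sigma+w_j$ and $\Sigma-w_j$. Place the inputs at the leaves of a balanced binary tree, and compute the sum below each node from the bottom up. Then compute, from the top down, the sum of the inputs that are not below each node. It equals the same quantity for the parent plus the sum below the sibling. This yields all the values $\Sigma-w_j$ by additions alone, in length $\Oh(N)$ and depth $\Oh(\log N)$.

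Finally, if $v$ is the $i$-th output of \eqref{fft}, then the $i$-th entry of the required product is
$$
\Sigma+v=\bigl(B(v)\Sigma+v\bigr)+\bigl(1-B(v)\bigr)\Sigma,
$$
which takes one more positive step.
\end{proof}

\end{document}
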